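\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\sx}{\mathsf x}
\newcommand{\st}{\mathsf t}
\newcommand{\sh}{\mathsf h}
\newcommand{\sz}{\mathsf z}
\newcommand{\poly}{{\rm poly}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\title[Background states in higher-order approximations]
{The number of background states in higher-order functional approximations of a Markov-modulated infinite-server queue}
\author{Claude}
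\date{Autonomous unpublished manuscript}

\begin{abstract}
An initially empty infinite-server queue has arrival rates of order $N$, modulated by a stationary finite Markov chain running at speed $N^\alpha$. Its functional central limit depends on this background through two numbers only. We determine, up to a factor polynomial in $n$, how many background states are needed in the worst case to reproduce the queue with error $O(N^{-\alpha n})$. The error is measured on moment generating functions of linear functionals of the centered and scaled path, made up of point evaluations and piecewise smooth time averages. For every $\alpha>0$ the answer is $\exp(\pi\sqrt{n/3})$. The lower bound allows the substitute background to depend on $N$, while the upper bound is attained by one that does not. If only point evaluations at fixed times are tested, polynomially many states suffice.
\end{abstract}

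\maketitle

\section{Introduction}

The rate at which a cell produces a molecule often depends on a hidden mechanism with many configurations. If this mechanism is a Markov chain (the {\it background process}) and molecules decay independently, then their number forms a Markov-modulated infinite-server queue. When the background is fast, little of its structure shows in the queue, and one would like to replace it by a smaller one.

Anderson, Blom, Mandjes, Thorsdottir and De Turck \cite{ABMTT} multiply the arrival rates by $N$ and the generator of the background by $N^\alpha$. They prove a functional central limit theorem ({\sc f-clt}) with a limit of Ornstein--Uhlenbeck ({\sc ou}) type. The background enters this limit only through the mean arrival rate and one asymptotic variance. At the accuracy of the {\sc f-clt}, therefore, every background can be replaced by one with two states.

In this paper we ask how far that conclusion can be improved. Let $s(n)$ be the least number of states with which every background can be imitated up to an error $O(N^{-\alpha n})$. As in the numerical study in \cite{ABMTT}, the queue starts empty and the error is measured on moment generating functions. We apply these to sums of point evaluations on a fixed grid and piecewise smooth time averages. Our main result is that, for every $\alpha>0$ and every grid with an interior point,
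\[
\log s(n)=\pi\sqrt{n/3}+O(\log n).
\]
Thus the best order that $d$ states can guarantee is $n=(3/\pi^2+o(1))(\log d)^2$. The lower bound comes from an explicit reversible background, and holds even if the substitute is tuned to $N$. The upper bound is attained by a fixed Markov chain with nonnegative transition and arrival rates. We also show that if the time averages are left out, so that only finite-dimensional distributions are tested, then a number of states polynomial in $n$ is enough.

The intuition is easiest to give for $\alpha\le1$. The past and the future of the background communicate only through its present state. The $j$th derivative of a test function contributes to this communication at order $N^{-\alpha(2j+1)}$, and products of derivatives contribute at the product of these orders. The products visible at accuracy $N^{-\alpha n}$ correspond to partitions into odd parts of the integers up to $n$, and in the worst case each needs a state. For finite-dimensional distributions the relevant test functions are piecewise exponential. Their derivatives are proportional to each other, and few distinct products remain. The step from finite-dimensional to functional convergence, which is the step taken in \cite{ABMTT}, thus carries a superpolynomial cost at higher orders.

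We add a few remarks on related work. The limit theorems have been extended to modulated service and to networks \cite{BDM1,BDM2,JMDW}. Convergence rates for steady-state moments are given in \cite{APZ}. Leading corrections to averaging are derived in \cite{ZHG,HLG}, and the reduced equations in \cite{HLG} can have negative rates. Realization and approximation of hidden Markov models are studied in e.g.\ \cite{FGS,HGKD}, and the number of states needed to reproduce given relaxation modes in \cite{AZ}. We are not aware of earlier bounds on the number of states as a function of the order of approximation in the fast-switching regime.

Several of our tools are borrowed. Bounding the number of states by the rank of a past--future matrix is standard in realization theory \cite{HGKD}. Counting partitions gives a similar $(\log d)^2$ law for the spectra of density matrices \cite{OHA}. Matching expected signatures is the principle of cubature on Wiener space \cite{LV}. We also use a version of Fox's derivative \cite{FOX}, the tensor-train decomposition \cite{OS}, and a variant of Turakainen's device for removing signs from an automaton \cite{TU}.

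Section \ref{sec:model} defines the error and reduces it to a statement about the background. Section \ref{sec:lower} contains the lower bound. Section \ref{sec:comp} gives a finite set of linear conditions under which two backgrounds agree to order $n$, and Section \ref{sec:upper} meets these conditions with few states. Section \ref{sec:disc} combines the bounds and gives an example concerning the speed of convergence to the {\sc ou} limit.

\section{The model and mathematical tools}\label{sec:model}

This section introduces the model and the notion of error, followed by two lemmas and some facts on partitions.

\medskip
{\it Model.} A {\it background} is a pair $B=(Q,\vec\lambda)$, with $Q$ an irreducible generator on a finite set and $\vec\lambda$ a nonnegative vector. Let $J(\cdot)$ be the stationary chain with generator $Q$, let $\vec\pi$ be its invariant distribution, and put $\lambda_\infty:=\vec\pi^{\rm T}\vec\lambda$. Molecules arrive at rate $N\lambda_{J(N^\alpha t)}$ and have independent exponential lifetimes with rate $\mu>0$. Their number is $M^N_B(t)$, with $M_B^N(0)=0$.

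\medskip
{\it Scaling.} Throughout, $\alpha>0$ and
\[
\beta:=\tfrac12\min\{\alpha,1\},\qquad \eps:=N^{-\alpha},\qquad \eta:=N^{\beta-1},\qquad a:=1-\beta/\alpha\in[\tfrac12,1).
\]
When a background $\tilde B$ is compared with $B$, both queues are centered at the fluid limit $\varrho(t):=\lambda_\infty(1-e^{-\mu t})/\mu$ of $B$. That is,
\[
U^N_{\tilde B}(t):=N^\beta\big(N^{-1}M^N_{\tilde B}(t)-\varrho(t)\big).
\]
For $\tilde B=B$ this is the process in the {\sc f-clt} of \cite{ABMTT}.

\medskip
{\it Error.} Fix a grid $0=t_0<t_1<\dots<t_m=T$, and consider signed measures $\nu$ of the form
\[
\langle\nu,X\rangle=\sum_{k=1}^m\theta_kX(t_k)+\int_0^T\gamma(t)X(t)\DD t .
\]
We write $\nu\in\F_r$ if all $|\theta_k|\le1$ and, between grid points, $\gamma$ is $C^r$ with its derivatives of orders $0,\dots,r$ bounded by $1$. The subclass with $\gamma=0$ is called $\F_{\rm fd}$. For either class, set
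\[
\mathcal E_N(B,\tilde B;\F):=\sup_{\nu\in\F}\Big|\E e^{\langle\nu,U_B^N\rangle}-\E e^{\langle\nu,U_{\tilde B}^N\rangle}\Big|.
\]
Estimates in $N$ refer to $N\to\infty$ with the integer $n\ge1$ fixed, and are uniform in $\nu$. By $\poly(n)$ we denote a quantity bounded by $(2n)^{C_0}$, with $C_0$ an absolute constant.

The first lemma removes the queue from the problem. Given $\nu$, let $f$ vanish outside $[0,T]$ and solve
\begin{equation}\label{eq:f}
f'=\mu f-\gamma\,(1+\eta f),\qquad 1+\eta f(t_k-)=e^{\eta\theta_k}\big(1+\eta f(t_k+)\big),
\end{equation}
between grid points and for $k=1,\dots,m$, respectively. Define
\[
g(u):=\eps^af(\eps u),\qquad
L_{\tilde B}(f):=\E\exp\Big(\int g(u)\big(\tilde\lambda_{\tilde J(u)}-\lambda_\infty\big)\DD u\Big).
\]

\begin{lemma}\label{lem:transform}
For $\nu\in\F_r$ we have $\E e^{\langle\nu,U^N_{\tilde B}\rangle}=Z\,L_{\tilde B}(f)$, where $Z$ does not depend on $\tilde B$ and $\log Z=O(N^{2\beta-1})=O(1)$. Between grid points, $f$ and its first $r+1$ derivatives are $O(1)$, and $f=f_0+O(\eta)$ with $f_0(s):=\int_{[s,T]}e^{-\mu(t-s)}\nu({\rm d}t)$.
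\end{lemma}

\begin{proof}
A molecule born at $s$ with lifetime $\zeta$ contributes $\nu([s,s+\zeta))$ to $\langle\nu,M^N_{\tilde B}\rangle$. Differentiation shows that the solution of \eqref{eq:f} on $[0,T]$ is given by
\[
1+\eta f(s)=\E e^{\eta\nu([s,s+\zeta))}=\int_s^\infty\mu e^{-\mu(t-s)}e^{\eta\nu([s,t))}\DD t .
\]
Hence $f=f_0+O(\eta)$, and \eqref{eq:f} bounds the derivatives. Given the background, the arrivals form a Poisson process, so the conditional mean of $\exp(\eta\langle\nu,M_{\tilde B}^N\rangle)$ is $\exp(N^\beta\int f(s)\tilde\lambda_{\tilde J(s/\eps)}\DD s)$. As $N^\beta\eps=\eps^a$, the identity holds with $\log Z=N^\beta(\lambda_\infty\int f-\langle\nu,\varrho\rangle)$. Finally, $\lambda_\infty\int_0^T f_0=\langle\nu,\varrho\rangle$.
\end{proof}

The second lemma says that conditional transforms vary slowly, except in a layer on one side of each of the points $c_k:=t_k/\eps$.

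\begin{lemma}\label{lem:smooth}
Let $\xi(u)$ be a mean-zero function of a stationary irreducible finite chain $J(u)$, $u\in\R$, and let $\nu\in\F_n$. The functions
\[
v_i(s):=\E\big[e^{\int_s^\infty g\xi}\,\big|\,J(s)=i\big],\qquad
v^*_i(s):=\E\big[e^{\int_{-\infty}^s g\xi}\,\big|\,J(s)=i\big]
\]
are $O(1)$ on $\R$. For $j\le n+1$, the $j$th derivative of $v_i$ is $O(\eps^j)$ on the first three quarters of each interval $(c_{k-1},c_k)$. The same holds for $v_i^*$ on the last three quarters.
\end{lemma}

\begin{proof}
By time reversal it suffices to treat $\vec v$. With $\Xi$ the diagonal matrix of the values of $\xi$, we have $-\vec v'=(Q+g\Xi)\vec v$, and $\vec v=\vec1$ after $c_m$. Write $\vec v=\bar v\vec1+\vec z$ with $\bar v=\vec\pi^{\rm T}\vec v$, and let $\Pi=\vec1\vec\pi^{\rm T}$. Since $\vec\pi^{\rm T}\Xi\vec1=0$,
\[
-\bar v'=g\,\vec\pi^{\rm T}\Xi\vec z,\qquad
-\vec z'=Q\vec z+g\,(I-\Pi)\Xi(\bar v\vec1+\vec z).
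\]
Here $g^{(j)}=O(\eps^{j+1/2})$, and $e^{Qu}$ decays exponentially on the kernel of $\vec\pi^{\rm T}$. For small $\eps$, variation of constants gives $\sup_{u\ge s}|\vec z(u)|\le C\eps^{1/2}\sup_{u\ge s}\bar v(u)$. Therefore $|\bar v'(s)|\le C\eps\sup_{u\ge s}\bar v(u)$. Gronwall's lemma on $[0,T/\eps]$ yields $\bar v=O(1)$ and $\vec z=O(\eps^{1/2})$. By the differential equation, the first $n+1$ derivatives of $\vec v$ are $O(1)$ between the points $c_k$.

Suppose that $\bar v^{(i)}=O(\eps^i)$ and $\vec z^{(i)}=O(\eps^{i+1/2})$ for all $i<j$ on an initial part of $(c_{k-1},c_k)$. On that part Leibniz' rule gives first $\bar v^{(j)}=O(\eps^j)$, and then
\[
-(\vec z^{(j)})'=\big(Q+g(I-\Pi)\Xi\big)\vec z^{(j)}+O(\eps^{j+1/2}).
\]
For small $\eps$ this equation is exponentially stable backwards in time on the kernel of $\vec\pi^{\rm T}$. Hence $\vec z^{(j)}=O(\eps^{j+1/2})$ once the part is shortened on the right by $(c_k-c_{k-1})/(4n+4)$. The claim follows after $n+1$ steps.
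\end{proof}

Finally, let $p(k)$ count the partitions of $k$, and $q(k)$ those into odd parts. We use the classical estimates \cite{HR}
\begin{equation}\label{eq:part}
p(k)\sim\frac{e^{\pi\sqrt{2k/3}}}{4\sqrt3\,k},\qquad q(k)=O\big(e^{\pi\sqrt{k/3}}\big),\qquad k\to\infty.
\end{equation}

\section{A lower bound for the number of states}\label{sec:lower}

In this section we exhibit a background that is hard to imitate. Let $B_n$ consist of $n^2$ independent spins $\sigma_{kl}\in\{-1,1\}$, $1\le k,l\le n$, where $\sigma_{kl}$ flips at rate $k/2$. The arrival rate is $n^2+\xi$, with $\xi:=\sum_{k,l}\sigma_{kl}$. This background is reversible. We assume that $m\ge2$, and fix $r$.

Give the commuting variables $G_0,G_1,\dots$ the orders $a,a+1,\dots$, the order of a monomial being the sum of the orders of its factors. Let $\mathcal R$ be the algebra of polynomials in these variables, modulo monomials of order greater than $n/2$, and put $K:=\dim\mathcal R$. Because $a+j\le j+1$,
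\begin{equation}\label{eq:K}
K\ge p(\lfloor n/2\rfloor).
\end{equation}

Choose smooth functions $\varphi_1,\dots,\varphi_K$ on $[0,\infty)$, supported in $[0,\min\{t_1,t_2-t_1\})$, such that evaluating the $K$ monomials of $\mathcal R$ at the $K$ points $(\varphi_i(0),\varphi_i'(0),\dots)$ gives an invertible matrix. This is possible since distinct monomials are linearly independent functions. Define
\[
f_{ij}(s):=\varphi_i(t_1-s)\quad(s<t_1),\qquad f_{ij}(s):=\varphi_j(s-t_1)\quad(s>t_1).
\]
Multiplying all $\varphi_i$ by one small constant preserves invertibility. After doing so, solving \eqref{eq:f} for $\gamma$ and the $\theta_k$ shows that, for every $N$, each $f_{ij}$ arises from some $\nu\in\F_r$.

By the Markov property at time $c_1$, the matrix $(L_{\tilde B}(f_{ij}))_{i,j}$ has rank at most the number of states of $\tilde B$. For $B_n$, reversibility makes it a Gram matrix in $L^2(\vec\pi)$:
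\[
L_{B_n}(f_{ij})=\langle V_i,V_j\rangle_{\vec\pi},\qquad
V_i(\sigma):=\E\Big[\exp\int_0^\infty\eps^a\varphi_i(\eps u)\xi(u)\DD u\,\Big|\,J(0)=\sigma\Big].
\]
It remains to show that this Gram matrix is not too close to singular.

\begin{lemma}\label{lem:gram}
There is $c>0$ such that, for large $N$, the smallest eigenvalue of $(\langle V_i,V_j\rangle_{\vec\pi})_{i,j}$ is at least $c\,\eps^n$.
\end{lemma}

\begin{proof}
Consider one spin $\sigma$ with flip rate $k/2$, and $g(u)=\eps^a\varphi_i(\eps u)$. Write its conditional transform from time $s\ge0$ onwards as $\bar v(s)(1+\sigma\psi(s))$. Then $|\psi|<1$ by positivity, and $\bar v\ge1$ by Jensen's inequality. The backward equation gives $\psi'=k\psi-g(1-\psi^2)$, so that
\[
\psi(s)=\int_0^\infty e^{-ku}g(s+u)\big(1-\psi(s+u)^2\big)\DD u .
\]
In particular $\psi=O(\eps^a)$. Substitute this equation into itself repeatedly. Up to $O(\eps^{(n+1)a})$, this expresses $\psi_{ki}:=\psi(0)$ as a finite sum of integrals of products of values of $g$ against exponentially decaying kernels. By Taylor's formula,
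\begin{equation}\label{eq:psi}
\psi_{ki}=\Psi_k(\vec G^i)+o(\eps^{n/2}),\qquad \vec G^i:=\big(\eps^{a+j}\varphi_i^{(j)}(0)\big)_{j\ge0}.
\end{equation}
Here $\Psi_k\in\mathcal R$ does not depend on $i$ or $\eps$, has no constant term, and has linear part $\sum_jk^{-j-1}G_j$.

Let $\mathfrak m\subset\mathcal R$ be the ideal of elements without constant term. As $a\ge1/2$, we have $\mathfrak m^{n+1}=0$, and $G_j=0$ in $\mathcal R$ for $j\ge n$. By the Vandermonde determinant, $\Psi_1,\dots,\Psi_n$ span $\mathfrak m/\mathfrak m^2$. Their $l$-fold products then span $\mathfrak m^l/\mathfrak m^{l+1}$. Consequently the products $\prod_k\Psi_k^{e_k}$ with $\sum_k e_k\le n$ span $\mathcal R$.

By independence, $V_i=\bar V_i\prod_{k,l}(1+\sigma_{kl}\psi_{ki})$ with constants $\bar V_i\ge1$. Take a unit vector $\vec x\in\R^K$ and put $y_i:=x_i\bar V_i$, so that $|\vec y|\ge1$. By the choice of the $\varphi_i$, some monomial $P$ of $\mathcal R$ satisfies
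\[
\Big|\sum_iy_iP(\vec G^i)\Big|\ge c'\eps^{n/2}|\vec y| .
\]
Express $P$ in the products above and apply \eqref{eq:psi}. For large $N$ we find exponents $e_k\le n$ with
\[
\Big|\sum_iy_i\prod_k\psi_{ki}^{e_k}\Big|\ge c''\eps^{n/2}.
\]
The constants $c',c''>0$ and the threshold for $N$ do not depend on $\vec x$. The last sum is the inner product of $\sum_ix_iV_i$ with the unit vector $\prod_k\prod_{l\le e_k}\sigma_{kl}$. Hence $\|\sum_ix_iV_i\|_{\vec\pi}\ge c''\eps^{n/2}$.
\end{proof}

If $\tilde B$ has fewer than $K$ states, choose a unit vector $\vec x$ in the kernel of $(L_{\tilde B}(f_{ij}))_{i,j}$. Then
\[
\sum_{i,j}x_ix_j\big(L_{B_n}(f_{ij})-L_{\tilde B}(f_{ij})\big)\ge c\,\eps^n,
\]
so one of the differences is at least $c\,\eps^n/K$ in absolute value. Together with Lemma \ref{lem:transform} and \eqref{eq:K}, this proves our first main result.

\begin{theorem}\label{thm:lower}
Let $n\ge1$, $r\ge0$ and $\alpha,\mu>0$, and fix a grid with $m\ge2$. There is $c>0$ such that, for all sufficiently large $N$, every background $\tilde B$ with fewer than $p(\lfloor n/2\rfloor)$ states satisfies
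\[
\mathcal E_N(B_n,\tilde B;\F_r)\ge c\,N^{-\alpha n}.
\]
Neither $c$ nor the threshold for $N$ depends on $\tilde B$.
\end{theorem}

\section{A comparison result for the background process}\label{sec:comp}

We now look for conditions under which two backgrounds agree to order $n$. To make these conditions linear, we cut the backgrounds into independent pieces.

A {\it block} is a finite continuous-time Markov chain run until absorption at a time $\tau\in(0,\infty)$, with a real {\it amplitude} attached to each transient state. States that cannot be visited are deleted. We write $\xi(u)$ for the amplitude at time $u$, and call the block {\it centered} if $\E\int_0^\tau\xi=0$. Restarting a block at each absorption gives an irreducible chain on the same states, its {\it loop}, which we take to be stationary. The amplitude of the loop of a centered block has mean zero, and we write $L(f):=\E\exp\int g\xi$ for its transform.

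Put $w:=2n+1$. Let $\T$ be the algebra of real polynomials in two noncommuting letters, $\sx$ of weight $1$ and $\st$ of weight $2$, modulo words of weight greater than $w$. The {\it signature} $S[u,u']\in\T$ of a path $\xi$ solves
\[
\frac{\partial}{\partial u'}S[u,u']=S[u,u']\,\big(\st+\xi(u')\sx\big),\qquad S[u,u]=1.
\]
The {\it expected signature} of a block is $\Sigma:=\E S[0,\tau]$. It is multiplicative under independent concatenation and affine under mixing. A single exponential phase with rate $\kappa$ and amplitude $\xi$ has $\Sigma=(1-(\st+\xi\sx)/\kappa)^{-1}$.

Only part of $\Sigma$ matters. To describe it we use a commutative algebra $\mathcal A$, with elements $\sx_j$ of weight $2j+1$ and a derivation $D$ such that $D\sx_j=\sx_{j+1}$.

\smallskip
{\it Case 1: the class $\F_n$.} Here $\mathcal A:=\R[\sx_0,\sx_1,\dots]$.

\smallskip
{\it Case 2: the class $\F_{\rm fd}$.} Here $\mathcal A:=\R[\mathsf y,\mathsf m]$, where $\mathsf y$ has weight $1$ and $\mathsf m$ has weight $2$. We set $\sx_j:=\mathsf y\mathsf m^j$, $D\mathsf y:=\mathsf m\mathsf y$ and $D\mathsf m:=0$.

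\smallskip
In both cases the substitution $\sx_j\mapsto g^{(j)}(c\pm)$ extends to a homomorphism $A\mapsto A(c\pm)$ from $\mathcal A$ to $\R$. In Case 2 we take $\mathsf y\mapsto g(c\pm)$ and $\mathsf m\mapsto\eps\mu$, using that $f'=\mu f$ by \eqref{eq:f}.

Let $\U$ be obtained by adjoining $\st$ to $\mathcal A$ with the rule $\st A-A\st=DA$, again discarding weights above $w$. Each element of $\U$ can be written uniquely as $\sum_kA_k\st^k$, and also uniquely as $\sum_k\st^kA'_k$. Let $\phi:\T\to\U$ be the homomorphism with $\phi(\sx)=\sx_0$ and $\phi(\st)=\st$. From $e^{u\st}Ae^{-u\st}=e^{uD}A$ one verifies by differentiation that
\begin{equation}\label{eq:normal}
\begin{split}
\phi(S[0,u])&=\exp\Big(\sum_j\sx_j\int_0^u\frac{s^j}{j!}\,\xi(s)\DD s\Big)\,e^{u\st}\\
&=e^{u\st}\exp\Big(\sum_j\sx_j\int_0^u\frac{(s-u)^j}{j!}\,\xi(s)\DD s\Big).
\end{split}
\end{equation}

Blocks that straddle a jump of $g$ call for a second map. Define the linear map $\partial:\T\to\U\otimes\U$, with total weights above $w-2$ discarded, by
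\begin{equation}\label{eq:fox}
\partial\sx=0,\qquad\partial\st=1\otimes1,\qquad
\partial(YY')=\partial Y\,(1\otimes\phi Y')+(\phi Y\otimes1)\,\partial Y' .
\end{equation}
It cuts a word at each occurrence of $\st$ in turn. Expanding the signature in iterated integrals gives
\begin{equation}\label{eq:cut}
\partial S[0,\tau]=\int_0^\tau\phi(S[0,u])\otimes\phi(S[u,\tau])\DD u .
\end{equation}
Put $\K:=\ker\phi\cap\ker\partial$. Two blocks are {\it equivalent} if their expected signatures differ by an element of $\K$.

Consider two equivalent centered blocks, with expectations $\E$ and $\tilde\E$ and transforms $L$ and $\tilde L$. The coefficient of $\st$ in \eqref{eq:normal} shows that $\E\tau=\tilde\E\tau$. For a block started at time $s$, write $X_s:=\exp\int_0^\tau g(s+u)\xi(u)\DD u$.

Let $P(s)$ be the intensity of restarts of the first loop at $s$, weighted by $\exp\int_{-\infty}^sg\xi$. Let $V(s)$ be the mean of $\exp\int_s^\infty g\xi$ for the second loop, given a restart at $s$. These are fixed linear combinations of the functions $v_i^*$ of the first loop and $v_i$ of the second, so Lemma \ref{lem:smooth} applies to them. We have $P=1/\E\tau$ on $(-\infty,0]$ and $V=1$ on $[c_m,\infty)$. By the renewal property,
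\begin{equation}\label{eq:renewal}
P(s)=\E[P(s-\tau)X_{s-\tau}],\qquad V(s)=\tilde\E[X_sV(s+\tau)].
\end{equation}

We interpolate between the two loops by means of
\[
F(c):=\E\int_{c-\tau}^cP(s)X_sV(s+\tau)\DD s,
\]
and of $\tilde F(c)$, which is the same expression with $\tilde\E$ in place of $\E$. Decomposing with respect to the block that covers $c$ gives $\tilde F(0)=\tilde L(f)$ and $F(c_m)=L(f)$. Differentiating and using \eqref{eq:renewal}, we obtain
\begin{equation}\label{eq:flux}
\begin{split}
F'(c)&=P(c)\,(\E-\tilde\E)[X_cV(c+\tau)],\\
\tilde F'(c)&=V(c)\,(\E-\tilde\E)[P(c-\tau)X_{c-\tau}].
\end{split}
\end{equation}

To estimate these, define linear functionals on $\U$ by
\[
\ell_c^+(A\st^k):=A(c+)V^{(k)}(c+),\qquad \ell_c^-(\st^kA):=(-1)^kP^{(k)}(c-)A(c-).
\]
Let $c$ lie in the first half of an interval $(c_{k-1},c_k)$. Expand $g$ and $V$ around $c$ to order $n$, and the exponential function to order $w$. By Lemma \ref{lem:smooth}, a term of weight $j$ carries a factor $O(\eps^{j/2})$. The first form of \eqref{eq:normal} therefore gives
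\begin{equation}\label{eq:taylor}
\big|X_cV(c+\tau)-\ell_c^+\big(\phi S[0,\tau]\big)\big|\le C\eps^{n+1}(1+\tau)^Ce^{C\sqrt\eps\,\tau}
\end{equation}
for $\tau\le(c_k-c_{k-1})/4$. For larger $\tau$ the bound holds after enlarging $C$, since $V$ is bounded and $\eps\tau$ is bounded below. As $\tau$ has an exponential moment and $\phi\Sigma=\phi\tilde\Sigma$, it follows from \eqref{eq:flux} that $F'=O(\eps^{n+1})$ on the first half of each interval. The second form of \eqref{eq:normal}, with $\ell^-_c$, shows in the same way that $\tilde F'=O(\eps^{n+1})$ on the second half.

Next let $c$ be one of $c_0,\dots,c_m$ or the midpoint of an interval. Then the derivative bounds hold for $P$ to the left of $c$, and for $V$ to its right, over a distance of order $1/\eps$. In the integrand of $F(c)$ put $s=c-u$, split $X_{c-u}$ at time $c$, and expand both factors as in \eqref{eq:taylor}. Keeping total weights up to $w-2=2n-1$ and using \eqref{eq:cut},
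\[
F(c)=(\ell_c^-\otimes\ell_c^+)(\partial\Sigma)+O(\eps^n).
\]
The same holds for $\tilde F(c)$ with $\partial\tilde\Sigma=\partial\Sigma$. Hence $F(c)-\tilde F(c)=O(\eps^n)$ at these points.

Now move from $0$ to $c_m=T/\eps$, following $F$ on first halves and $\tilde F$ on second halves. The total change is $O(\eps^n)$, and we have established the following.

\begin{proposition}\label{prop:comp}
The loops of two equivalent centered blocks satisfy $L(f)-\tilde L(f)=O(\eps^n)$, uniformly over $\nu\in\F_n$ in Case 1 and over $\nu\in\F_{\rm fd}$ in Case 2.
\end{proposition}

\section{An upper bound for the number of states}\label{sec:upper}

A long stretch of any background with nonconstant rates looks like a Brownian motion. In this section we build small blocks whose expected signatures cover, modulo $\K$, a full neighborhood of a Brownian one. We first find perturbations of low rank, then make them Markovian, and finally insert them into a block.

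Put $\sh:=\st+\sx^2$. The words in $\sx$ and $\sh$ of weight at most $w$ form another basis of $\T$. From now on $\Delta_z$ is the coefficient of such a word $z$ in $\Delta\in\T$, taken to be zero for weights above $w$. Let $\T_+$ be the elements without constant term.

The space $\K\subset\T_+$ is graded by weight. For $\kappa\neq0$ it is invariant under both automorphisms
\begin{equation}\label{eq:auto}
(\sx,\st)\mapsto(\kappa\sx,\st)\qquad\text{and}\qquad(\sx,\sh)\mapsto(\kappa\sx,\sh).
\end{equation}
Indeed, $\phi(\sh)=\st+\sx_0^2$ obeys the same commutation rule with $\mathcal A$ as $\st$, and $\partial\sh=\partial\st$. Hence each automorphism has a counterpart on $\U$, multiplying every $\sx_j$ by $\kappa$, with which $\phi$ and $\partial$ commute.

By the {\it rank} of $\Delta$ we mean the rank of the matrix $(\Delta_{zz'})_{z,z'}$, indexed by pairs of words.

\begin{lemma}\label{lem:rank}
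There is a graded subspace $\V\subset\T_+$ with $\V+\K=\T_+$, all of whose elements have rank at most an integer $R$, where $R=\poly(n)\,e^{\pi\sqrt{n/3}}$ in Case 1 and $R=\poly(n)$ in Case 2.
\end{lemma}

\begin{proof}
In Case 2, $\dim\U\le(w+1)^3$, so $\K$ has codimension $\poly(n)$. We can thus let $\V$ be spanned by $\poly(n)$ words, each of which has rank at most $w+1$.

In Case 1 put $\sz_0:=\sx$ and $\sz_{j+1}:=\sh\sz_j-\sz_j\sh$, so that $\phi(\sz_j)=\sx_j$. The ideal $\mathcal I$ generated by the commutators $[\sz_i,\sz_j]$ lies in $\ker\phi$. By \eqref{eq:fox}, $\mathcal I^2\subset\K$. Modulo $\mathcal I$, every element is a combination of ordered monomials $Y=\sz_0^{e_0}\cdots\sz_n^{e_n}\sh^k$. Modulo $\mathcal I^2$, every element of $\mathcal I$ is therefore a combination of products $Y[\sz_i,\sz_j]Y'$ with $Y,Y'$ ordered. We may consequently let $\V$ be spanned by the nonconstant products $Y$ and $Y\sz_i\sz_jY'$ of weight at most $w$.

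Rank is subadditive, so at the cost of a factor $(n+1)^2$ we may fix $i$ and $j$. Let $\mathsf g_1,\dots,\mathsf g_{2n+6}$ be the list $\sz_0,\dots,\sz_n,\sh,\sz_i,\sz_j,\sz_0,\dots,\sz_n,\sh$. We have to bound the rank of
\[
\Delta=\sum_{\vec e\in E}W(\vec e)\,\mathsf g_1^{e_1}\cdots\mathsf g_{2n+6}^{e_{2n+6}},
\]
where $E$ is the set of exponent vectors of weight at most $w$ and $W$ is arbitrary. By \eqref{eq:part} and $\sqrt k+\sqrt{k'}\le\sqrt{2(k+k')}$,
\[
|E|\le(w+1)^4\sum_{k+k'\le w}q(k)q(k')\le\poly(n)\,e^{\pi\sqrt{2w/3}} .
\]

The matrix $(\Delta_{zz'})$ is obtained by cutting each word of $\Delta$ in all possible places. The empty prefix contributes rank at most one. Any other prefix ends in a definite copy of some $\mathsf g_l$. Fix $l$, the exponent $e_l$, the copy, a word in the expansion of that copy, and the position of the cut in that word. Fix also the total weight of $\vec e_{<l}$. Since $\mathsf g_l$ is a combination of at most $w$ words of length at most $w$, there are $\poly(n)$ such choices.

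Each choice contributes a matrix of the form
\[
\sum_{\vec e_{<l}\in E_1,\ \vec e_{>l}\in E_2}W(\vec e)\;Y_{\vec e_{<l}}\otimes Y'_{\vec e_{>l}},
\]
where $E_1\times\{e_l\}\times E_2\subset E$. Its rank is at most $\min\{|E_1|,|E_2|\}\le|E|^{1/2}$. As $w=2n+1$, this is at most $\poly(n)\,e^{\pi\sqrt{n/3}}$.
\end{proof}

Let $b$ be distributed according to the $(n+2)$-point Gauss quadrature of the semicircle law on $[-2,2]$, which is exact up to degree $2n+3$. The coefficients of the power series $Y_b:=(1-b\sx+\sx^2)^{-1}$ are the orthonormal (Chebyshev) polynomials $1,b,b^2-1,\dots$ of that law. Hence, in $\T$,
\begin{equation}\label{eq:cheb}
\E Y_b=1,\qquad\E[bY_b]=\sx .
\end{equation}
Let $\chi$ be uniform on $\{1,2\}$ and independent of $b$, and let $p_0$ be the law of the {\it label} $o:=(b,\chi)$. Define the mean-zero functions $\omega_\sx(o):=b$ and $\omega_\sh(o):=2(-1)^\chi$. For $\Delta\in\V$ and $\vec o=(o_1,\dots,o_w)$, put
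\[
p_\Delta(\vec o):=\big(1+W_\Delta(\vec o)\big)\prod_{i=1}^wp_0(o_i),\qquad
W_\Delta(\vec o):=\sum_{z}\Delta_z\prod_{i=1}^{|z|}\omega_{z_i}(o_i),
\]
where $|z|\le w$ is the length of $z$. The total mass of $p_\Delta$ is one.

\begin{lemma}\label{lem:positive}
For all $\Delta$ in a neighborhood $\mathcal O$ of $0$ in $\V$, $p_\Delta$ is the law of the labels in a time-inhomogeneous Markov chain $(k_i,o_i)_{i=1}^w$, in which each $k_i$ takes at most $2(R+1)$ values.
\end{lemma}

\begin{proof}
Put $R':=R+1$. View $W_\Delta$ as a matrix with rows $\vec o_{\le i}$ and columns $\vec o_{>i}$. Words of length at most $i$ contribute rank at most one, and the others rank at most $R$. Its column space $\mathcal C_i$ thus has dimension at most $R'$.

Fixing the last argument of a function in $\mathcal C_i$ gives a function in $\mathcal C_{i-1}$. Expand orthonormal bases of these spaces in one another, so that all coefficients are bounded by one. After padding with zeros and rescaling, we get $R'\times R'$ matrices $A_i(o)$ with
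\[
\big(A_1(o_1)\cdots A_w(o_w)\big)_{11}=W_\Delta(\vec o)/R'
\]
and with entries bounded by $\|W_\Delta\|_2^{1/w}$. For small $\Delta$ this bound is below $1/R'$.

Let $\Pi_0$ be the $R'\times R'$ matrix with all entries $1/R'$, and put
\[
\Gamma_i(o):=p_0(o)\big(\Pi_0\otimes\Pi_++A_i(o)\otimes\Pi_-\big),\qquad
\Pi_\pm:=\frac12\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix}.
\]
These matrices have nonnegative entries. Since $\Pi_0,\Pi_+,\Pi_-$ are projections and $\Pi_+\Pi_-=\Pi_-\Pi_+=0$, the top left entry of $\Gamma_1(o_1)\cdots\Gamma_w(o_w)$ equals $p_\Delta(\vec o)/(2R')$. The law proportional to $\prod_i\Gamma_i(o_i)_{k_{i-1}k_i}$, with $k_0=k_w=1$, is Markov and has the required marginal.
\end{proof}

To {\it dilate} a block by $s$ is to multiply its time by $s^2$ and its amplitudes by $1/s$. This multiplies the part of $\Sigma$ of weight $j$ by $s^j$.

\begin{lemma}\label{lem:bunch}
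Take a centered block with $\E(\int_0^\tau\xi)^2=2\E\tau$. Dilate it by a small $s$, and concatenate a geometric number of independent copies, with mean $1/(s^2\E\tau)$. The resulting block, called a {\rm bunch}, needs no additional states. As $s\to0$ its expected signature tends to $H:=(1-\sh)^{-1}$.
\end{lemma}

\begin{proof}
With $\kappa:=s^2\E\tau$, the dilated block has expected signature $\Sigma_s=1+\kappa\sh+O(s^3)$. The bunch restarts it with probability $1-\kappa$, and so has expected signature $\Sigma_s\big(1-(1-\kappa)(\Sigma_s-1)/\kappa\big)^{-1}$.
\end{proof}

We can now assemble the small blocks. For $\delta>0$, let $\Theta_\delta$ be the automorphism $(\sx,\sh)\mapsto(\sx/\delta,\sh)$. There are two ingredients.

A {\it pulse} is one phase with rate $\delta^{-2}$ and amplitude $b/\delta$. The image of its expected signature under $\Theta_\delta$ is $(1-b\sx+\sx^2-\delta^2\sh)^{-1}$, which tends to $Y_b$ as $\delta\to0$.

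A {\it filler} is a bunch formed from one phase with rate $1$ and amplitude $\pm1$, the signs being equally likely. It has two states. We choose its dilation parameter, depending on $\delta$, so small that the image of its expected signature under $\Theta_\delta$ tends to $H$ as $\delta\to0$. This is possible by Lemma \ref{lem:bunch}, because $\Theta_\delta H=H$.

For $\Delta\in\mathcal O$, draw labels $o_i=(b_i,\chi_i)$ from $p_\Delta$. For $i=1,\dots,w$ in turn, run a pulse with parameter $b_i$, followed by $\chi_i$ fillers. By Lemma \ref{lem:positive} this is a block, whose state consists of $i$, $k_i$, $o_i$ and one of five phases. It has at most
\begin{equation}\label{eq:states}
20\,w\,(n+2)(R+1)
\end{equation}
states, and its possible amplitudes do not depend on $\Delta$.

Its expected signature $\Sigma_\delta(\Delta)$ is affine in $\Delta$. Put $\bar H:=(H+H^2)/2$, $\hat\sx:=\sx\bar H$ and $\hat\sh:=H^2-H$. By \eqref{eq:cheb}, as $\delta\to0$,
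\[
\Theta_\delta\Sigma_\delta(\Delta)\to\Phi(\Delta):=\bar H^w+\sum_z\Delta_z\,\hat z_1\cdots\hat z_{|z|}\,\bar H^{w-|z|}.
\]
Each product in the sum equals $z$ plus terms of higher weight. The spaces $\V$ and $\K$ are graded and together span $\T_+$. Downward induction on the weight therefore shows that $\Phi$ maps $\V$ onto $(1+\T_+)/\K$.

Restrict to a subspace of $\V$ on which this affine map is bijective. For small $\delta$ the map $\Theta_\delta\Sigma_\delta$ is bijective there as well, and the preimage of $\bar H^w$ tends to $0$. Fix $\delta$ so that this preimage is in the interior of $\mathcal O$. Since $\Theta_\delta$ preserves $\K$ and fixes $\bar H^w$, we arrive at the following.

\begin{proposition}\label{prop:open}
For this $\delta$, every element of $1+\T_+$ sufficiently close to $\bar H^w$ is congruent modulo $\K$ to $\Sigma_\delta(\Delta)$ for some $\Delta\in\mathcal O$.
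\end{proposition}

Finally, let $B$ be any background. If $\vec\lambda$ is constant, one state reproduces it exactly. Otherwise $\lambda_\infty>0$. Consider a cycle of $J$ between successive entrances to a fixed state, with amplitudes $(\lambda_i-\lambda_\infty)/\kappa$. This is a centered block. The variance of $\int_0^\tau\xi$ is positive, as is seen by conditioning on the sequence of states visited. We can thus choose $\kappa>0$ so that $\E(\int_0^\tau\xi)^2=2\E\tau$.

Form bunches of these cycles with dilation parameter $s$, and concatenate $\chi_1+\dots+\chi_w$ of them, with the $\chi_i$ independent and uniform on $\{1,2\}$. By Lemma \ref{lem:bunch}, the expected signature tends to $\bar H^w$ as $s\to0$. For all small $s$, Proposition \ref{prop:open} supplies an equivalent block whose number of states is bounded by \eqref{eq:states}. That block is centered, by the coefficient of $\sx_0$ in \eqref{eq:normal}.

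Dilate both blocks by $1/s$ and multiply their amplitudes by $\kappa$. They remain equivalent, because $\K$ is graded and invariant under \eqref{eq:auto}. The first now consists of an independent random number of original cycles, so the amplitude of its loop is the stationary process $\lambda_{J(\cdot)}-\lambda_\infty$. The second has amplitudes $O(s)$. Fix $s$ so small that these exceed $-\lambda_\infty$. Its loop, with arrival rates $\lambda_\infty+\xi$, is then a background $\tilde B$. Proposition \ref{prop:comp} and Lemmas \ref{lem:transform} and \ref{lem:rank} yield our second main result.

\begin{theorem}\label{thm:upper}
For every background $B$ and every $n\ge1$ there are backgrounds $\tilde B_1$ and $\tilde B_2$, with at most $\poly(n)\,e^{\pi\sqrt{n/3}}$ and $\poly(n)$ states respectively, such that
\[
\mathcal E_N(B,\tilde B_1;\F_n)=O(N^{-\alpha n}),\qquad
\mathcal E_N(B,\tilde B_2;\F_{\rm fd})=O(N^{-\alpha n})
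\]
for all $\alpha,\mu>0$ and every fixed grid. Both backgrounds depend on $B$ and $n$ only. The implied constants may depend on $B$, $n$, $\alpha$, $\mu$ and the grid.
\end{theorem}

\section{Discussion and an example}\label{sec:disc}

Fix $\alpha,\mu>0$ and a grid with $m\ge2$. Let $s(n)$ be the least $d$ such that every background $B$ has a substitute $\tilde B$ with at most $d$ states and $\mathcal E_N(B,\tilde B;\F_n)=O(N^{-\alpha n})$. Theorem \ref{thm:lower}, applied to $B_{n-1}$, gives $s(n)\ge p(\lfloor(n-1)/2\rfloor)$ for $n\ge2$. With \eqref{eq:part} and Theorem \ref{thm:upper} we obtain the result announced in the introduction.

\begin{corollary}
As $n\to\infty$, $\log s(n)=\pi\sqrt{n/3}+O(\log n)$. The same holds if the substitute may depend on $N$.
\end{corollary}

The dichotomy at $\alpha=1$ changes the orders $a+j$ in Section \ref{sec:lower}, but it leaves the leading term of $\log s(n)$ unaffected. The corollary concerns the worst background for each $n$, and particular backgrounds may be much easier to reduce. We have not determined the polynomial factor in $s(n)$, or the best degree of the polynomial for $\F_{\rm fd}$.

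\subsection{A background with fast convergence}
For the two-state example in \cite{ABMTT}, convergence to the {\sc ou} limit was observed to be slow when $\alpha<1$. Our construction shows that, on a fixed grid, a suitable background gives a rate close to $N^{-1}$ when $\alpha$ is small.

Let $\alpha<1$, so that $a=1/2$. By Proposition \ref{prop:open} in Case 1, there is a centered block whose expected signature is congruent to $\bar H^w$ itself. Note that $\bar H^w=\tilde\E e^{\tau\sh}$, where $\tau$ is a sum of $\chi_1+\dots+\chi_w$ independent standard exponential variables. In Section \ref{sec:comp}, replace the second block by this $\tau$, together with
\[
S[u,u']:=e^{(u'-u)\sh},\qquad X_s:=\exp\int_s^{s+\tau}g^2,\qquad V(s):=\exp\int_s^\infty g^2 .
\]
Then \eqref{eq:normal} holds with the exponents $\int_0^u(e^{sD}\sx_0)^2\DD s$ and $\int_0^u(e^{(s-u)D}\sx_0)^2\DD s$. The identities \eqref{eq:cut} and \eqref{eq:renewal} are unchanged, and $V^{(j)}=O(\eps^j)$ between the points $c_k$. The proof of Proposition \ref{prop:comp} therefore applies, now with $\tilde F(0)=V(0)$, and gives
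\[
L(f)=\exp\Big(\int_0^Tf^2\Big)+O(\eps^n).
\]
Add a constant to the amplitudes of the loop to obtain nonnegative arrival rates. By Lemma \ref{lem:transform}, the resulting background $B$ satisfies
\[
\E e^{\langle\nu,U_B^N\rangle}=\exp\Big(\int_0^Tf_0^2\Big)+O(N^{\alpha-1}+N^{-\alpha n}).
\]
The first term equals $\E e^{\langle\nu,U\rangle}$ for the {\sc ou} process $U(t):=\sqrt2\int_0^te^{-\mu(t-s)}\DD W(s)$, with $W$ a standard Brownian motion. This proves the following.

\begin{proposition}
Let $0<\alpha<1$ and $n\ge(1-\alpha)/\alpha$. There is a background $B$, not depending on $N$, such that for every fixed grid
\[
\sup_{\nu\in\F_n}\Big|\E e^{\langle\nu,U_B^N\rangle}-\E e^{\langle\nu,U\rangle}\Big|=O(N^{-(1-\alpha)}).
\]
\end{proposition}

\end{document}
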